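# Constrained Graph Clustering Below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained clustering asks for a set $S$ that minimises the ratio of its cut weights in two graphs $G$ and $H$. The best known approximation factor is $O(\sqrt{\log n})$. We study how this changes when $G$ and $H$ remain worst-case, and the algorithm also sees noisy pairwise constraints drawn from a stochastic block model, with known parameters, around a hidden set $S^*$. Let $\theta$ be their signal-to-noise ratio, so that $\theta=1$ is the Kesten–Stigum threshold.

If $H$ is a regular expander, we match the ratio of $S^*$ within a factor $O(\sqrt{\log(2+1/\theta)})$ in polynomial time. This is a constant for every fixed $\theta>0$, even where the constraints alone give no estimate better than guessing. For unrestricted $H$ and constraints of constant average degree, we prove a transition at $\theta=1$. Above it a constant factor is achievable, and below it approximation is as hard as with no constraints, up to a polynomial change in $n$. Finally, for every $G$ we bound the error in recovering $S^*$, from above and below, by how cheaply $G$ breaks into small pieces.

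## 1. Introduction

Must-link and cannot-link constraints let a user tell a clustering algorithm what a similarity graph leaves unclear. Such constraints are usually scarce and partly wrong. This paper asks how much they are provably worth.

Let $G$ and $H$ be weighted graphs on a set $V$ of $n$ vertices, and write $w_G(S)$ for the weight of the edges of $G$ that leave $S$. The objective is

$$\mathrm{cut}(S)=\frac{w_G(S)}{w_H(S)},\qquad \Phi^G_H=\min_{S\subset V}\mathrm{cut}(S).$$

Fabila Carrasco & Sun (2025) proved a Cheeger-type inequality for $\Phi^G_H$ whose strength depends on the spectral gap $\lambda_2(\Delta^H)$ of the normalised Laplacian of $H$. In their experiments, constraints sampled from a stochastic block model markedly improve the clustering. We give a theory of this effect that assumes nothing about $G$. To do so, we separate the fixed graph $H$, which defines the objective, from the sampled constraints.

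An adversary fixes $G$, $H$ and a hidden set $S^*$, for instance an optimal one. A *constraint graph* $Q$ is then drawn. Each pair is an edge of $Q$ independently, with probability $p$ if its ends lie on the same side of $S^*$ and $q$ otherwise. The edges are noisy cannot-link constraints if $q>p$, and noisy must-link constraints if $p>q$. The algorithm receives $G,H,Q,p,q$. We assume $p\neq q$ and $p,q\le 1/2$, and set

$$\theta=\frac{n(p-q)^2}{2(p+q)}.$$

When $np$ and $nq$ are fixed and $S^*$ is uniformly random, a partition correlated with $S^*$ can be computed from $Q$ alone if and only if $\theta>1$ (Massoulié, 2014; Mossel et al., 2015; 2018). We prove three results.

1. **Weak constraints give a constant factor (Theorem 3.1).** In polynomial time, with probability $0.9$, we find a set of ratio $O\big(\sqrt{\log(2+\theta^{-1}\rho^{-4})}\big)\cdot\mathrm{cut}(S^*)$. Here $\rho$ is the larger of the imbalance of $S^*$ and its normalised cut weight in $H$. For regular $H$ we always have $\rho\ge\lambda_2(\Delta^H)/8$. In particular, uniform sparsest cut has a constant-factor approximation for every fixed $\theta>0$.
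2. **For unrestricted $H$ the threshold is $\theta=1$ (Theorem 4.1).** Fix $np$ and $nq$. If $\theta>1$, a constant factor is achievable for all $G,H,S^*$. If $\theta<1$, any factor achievable for all $G,H,S^*$ is achievable without constraints, up to replacing $n$ by $n^3$.
3. **Recovery on every graph (Theorem 4.3).** Given a bound on $w_G(S^*)$, the error in recovering $S^*$ is governed by the fraction of vertices that can be cut into pieces of size about $1/\theta$ within that budget. Our polynomial-time upper bound uses a logarithmically larger budget than our information-theoretic lower bound, and has additive error terms.

The main tool is a Cheeger-type inequality with a certificate. Before seeing $Q$, we compute a cut and give each vertex a weighted committee of at least $K$ vertices. Either our cut is within $O(\sqrt{\log K})$ of $S^*$, or the vertices that matter mostly lie on the same side as their committees. In the second case, voting amplifies the signal by a factor of $K$.

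**Related work.** Other Cheeger-type inequalities for $\Phi^G_H$ are due to Cucuringu et al. (2016) and Koutis et al. (2023), and Trevisan (2013) studied their limits. Computing $\Phi^G_H$ is the sparsest cut problem with general demands. Building on Arora et al. (2008; 2009), Chang et al. (2024) obtained the best known factor, $O(\sqrt{\log n})$. Every constant factor is Unique-Games-hard (Chawla et al., 2006; Khot & Vishnoi, 2015), and a recent preprint proves NP-hardness even for complete $H$ (OpenAI, 2026).

Noisy vertex labels have been used for Max-Cut (Cohen-Addad et al., 2024; Ghoshal et al., 2024) and for well-clustered graphs (Fichtenberger et al., 2025). Such labels are themselves correlated with the hidden set, whereas below the threshold no correlated labelling can be extracted from $Q$. Ver Steeg et al. (2011) analysed pairwise constraints for random $G$ by the cavity method. Makarychev et al. (2012) obtained constant factors for balanced cuts when the crossing edges of $G$ are semi-random.

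The closest work in technique is that of Manurangsi & Trevisan (2018). They use the fact that rounding loses only $O(\sqrt{\log K})$ when balls contain at most $K$ points, and they handle crowded balls in exponential time. Related ideas appear in the local embeddings of Abraham et al. (2007) and the flow certificates of Arora et al. (2013).

**Contribution.** To our knowledge, these are the first results showing that random pairwise constraints of arbitrarily small constant strength improve the worst-case approximability of sparsest cut. The new ingredients are a relaxation whose dual solution is a voting scheme, and a method for decoding pairwise constraints through that scheme.

## 2. Background & Preliminaries

Graphs are undirected and loopless, with non-negative rational weights. We put $\mathrm{cut}(S)=\infty$ if $w_H(S)=0$. Outside Section 4.2 we assume $h:=w_H(S^*)>0$. Let $\sigma\in\{\pm1\}^V$ equal $1$ exactly on $S^*$. We take $\mathrm{sgn}(0)=0$ and write $\|X\|_{\infty\to1}=\max_{x,z\in[-1,1]^V}x^\top Xz$.

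**The Constraint Matrix.** Let $Q_{uv}$ indicate the edges of $Q$, and let $p_{uv}\in\{p,q\}$ be its mean. Define $B_{uv}=(2Q_{uv}-p-q)/(p-q)$ for $u\ne v$, and $B_{uu}=1$. Then

$$B=\sigma\sigma^\top+Z,\qquad \mathrm{Var}\,Z_{uv}\le\frac n\theta\cdot\frac{2p_{uv}}{p+q}\le\frac{2n}{\theta},\tag{1}$$

where $Z$ is symmetric, with zero diagonal and independent centred entries above it. Hence, for fixed vectors $a$ and $z$,

$$\mathbb E(a^\top Zz)^2\le\frac{2n}\theta\sum_{u<v}(a_uz_v+a_vz_u)^2\le\frac{4n}{\theta}\|a\|_2^2\|z\|_2^2.\tag{2}$$

**Metrics.** Our metrics may vanish on distinct points. We write $\langle G,d\rangle=\sum_{uv}w^G_{uv}d(u,v)$, and $\mathcal B(u,r)$ for a closed ball. A metric $d$ has *negative type* if $\sqrt d$ is Euclidean. These metrics form a convex cone $\mathcal N$, which contains every cut metric $\delta_S(u,v)=|\mathbf 1_S(u)-\mathbf 1_S(v)|$.

Fix an integer $2\le K\le n$. Let $R_d(u)$ be the least $r$ with $|\mathcal B(u,r)|\ge K$. This function is 1-Lipschitz. Let $r_d(u)\le R_d(u)$ be the mean distance from $u$ to its $K$ nearest vertices, including $u$.

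A matrix $A$ is *$K$-spread* if its rows $A_u$ are probability vectors with entries at most $1/K$. For such matrices $\|A_u\|_2^2\le1/K$, and the minimum possible value of $\sum_xA_{ux}d(u,x)$ is $r_d(u)$.

**Known Results.** We use the $O(\sqrt{\log n})$-approximation of Chang et al. (2024), and the following case of their Theorem 1. Points at distance zero are handled by merging them and counting with multiplicity.

**Theorem 2.1** (Chang et al., 2024). *There are constants $\beta,c_0>0$ and $\kappa>1$ with the following property. For every $d\in\mathcal N$ and $\tau>0$ there is a random non-empty set $\mathcal Z_\tau\subseteq V$ such that, whenever $d(x,y)\ge\tau$,*

$$\mathbb P\left[x\in\mathcal Z_\tau\ \text{ and }\ d(y,\mathcal Z_\tau)\ge\beta\tau\Big(1+\ln\frac{|\mathcal B(y,\kappa\beta\tau)|}{|\mathcal B(y,\beta\tau)|}\Big)^{-1/2}\right]\ge c_0 .$$

**Theorem 2.2** (Alon & Naor, 2006). *Given a real matrix $X$, one can find in randomised polynomial time sign vectors $x,z$ with $x^\top Xz\ge\frac12\|X\|_{\infty\to1}$.*

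We repeat randomised subroutines until their total failure probability is at most $\min\{0.01,1/n\}$. We describe convex programs as solved exactly, since solving them within a factor of two only changes constants.

## 3. Algorithm & Analysis

Let $D=\big(\frac1n\sum_u\deg_H(u)^2\big)^{1/2}$, and define

$$\rho=\max\left\{\frac{|\langle\sigma,\mathbf 1\rangle|}{n},\ \frac{w_H(S^*)}{nD}\right\}\in(0,1].$$

**Theorem 3.1.** *There is a randomised polynomial-time algorithm that, for all $G,H,S^*$, returns with probability at least $0.9$ a set $T$ such that*

$$\mathrm{cut}(T)\le O\left(\sqrt{\log\big(2+\theta^{-1}\rho^{-4}\big)}\right)\cdot\mathrm{cut}(S^*).$$

*Remark* 3.2. Let $d_{\min}>0$ be the minimum degree of $H$. Then $\rho\ge\lambda_2(\Delta^H)\,d_{\min}/(8D)$ for every $S^*$. This is clear if $\rho\ge1/2$. Otherwise both sides of $S^*$ have volume at least $nd_{\min}/4$, and the easy direction of Cheeger's inequality gives $w_H(S^*)\ge\lambda_2(\Delta^H)\,nd_{\min}/8$.

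Expansion is not necessary. We also have $\rho=\Omega(1)$ whenever $H$ is regular and $S^*$ cuts a constant fraction of its weight.

### 3.1. Preprocessing

If some component $T$ of $G$ has $w_H(T)>0$, we return it, since its ratio is zero. Otherwise every set of finite ratio cuts an edge of $G$. We then add to $G$ a spanning tree whose total weight is the least positive weight in $G$. This changes finite ratios by a factor of at most two, so we assume in this section that $G$ is connected.

### 3.2. A Cheeger-type Inequality with a Certificate

Define

$$\Lambda_K=\min_{d\in\mathcal N}\ \frac{\langle G,d\rangle}{\sum_{uv}w^H_{uv}\min\{d(u,v),\ r_d(u)+r_d(v)\}},\tag{3}$$

where $d$ ranges over metrics with a positive denominator. This is the Goemans–Linial program, modified so that separating a pair earns little when both its ends have $K$ close neighbours.

A *$K$-voting scheme* consists of a $K$-spread matrix $A$ and a number $\eta_{uv}\in[0,1]$ for each edge of $H$. The row $A_u$ is the committee of $u$, and $\eta_{uv}$ is the share of the edge $uv$ that is decided by committees. Put $\mu_u=\sum_vw^H_{uv}\eta_{uv}$ and

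$$\mathrm{loss}(d)=\sum_{uv}w^H_{uv}(1-\eta_{uv})\,d(u,v)+\sum_u\mu_u\sum_xA_{ux}\,d(u,x).$$

**Theorem 3.3.** *Let $K$ be a power of two with $2\le K\le n$. From $G$ and $H$ one can compute, in randomised polynomial time, a set $T_K$ and a $K$-voting scheme such that*

$$\Phi^G_H\le\mathrm{cut}(T_K)\le O(\sqrt{\log K})\cdot\Lambda_K,\tag{4}$$

$$\mathrm{loss}(\delta_S)\le w_G(S)/\Lambda_K\quad\text{for every }S\subseteq V.\tag{5}$$

The proof uses a local embedding, which we construct in Appendix A.

**Lemma 3.4.** *For such $K$ and every $d\in\mathcal N$, there is a map $F$ from $V$ to Euclidean space such that, for all $u,v$ and an absolute constant $c>0$,*

$$\frac{c}{\sqrt{\log K}}\min\big\{d(u,v),\ \max\{R_d(u),R_d(v)\}\big\}\le\|F(u)-F(v)\|_2\le d(u,v).$$

*Proof of Theorem 3.3.*

**Step 1.** In the variables $\eta_{uv}$ and $M_{ux}=\mu_uA_{ux}$, the voting schemes form the polytope

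$$0\le\eta_{uv}\le1,\qquad 0\le M_{ux}\le\mu_u/K,\qquad \sum_xM_{ux}=\mu_u .$$

When $\mu_u=0$ we take $A_u$ to be uniform. The loss is affine in $(\eta,M)$ and linear in $d$. Minimising it over $A$, and then over each $\eta_{uv}$, gives exactly the denominator of (3).

**Step 2.** The set $\{d\in\mathcal N:\langle G,d\rangle\le1\}$ is convex, and it is compact because $G$ is connected. With $d$ ranging over this set, the minimax theorem gives

$$\frac1{\Lambda_K}=\max_d\min_{\eta,M}\mathrm{loss}(d)=\min_{\eta,M}\max_d\mathrm{loss}(d).$$

Both sides are semidefinite programs of polynomial size. An optimal scheme satisfies (5), because $\delta_S\in\mathcal N$.

**Step 3.** Take an optimal $d$. A map $F$ as in Lemma 3.4 can be found by semidefinite programming. Since $r_d(u)+r_d(v)\le2\max\{R_d(u),R_d(v)\}$,

$$\frac{\sum_{uv}w^G_{uv}\|F(u)-F(v)\|_2}{\sum_{uv}w^H_{uv}\|F(u)-F(v)\|_2}\le O(\sqrt{\log K})\cdot\Lambda_K .$$

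Gaussian projections map $F(V)$ into $\ell_1$ with distortion two. The resulting metric is a non-negative combination of the sweep cuts of its coordinates, and the best of these cuts satisfies (4). □

### 3.3. From Votes to Cuts

Fix a voting scheme that is independent of $Q$, and define

$$e_u=\sum_xA_{ux}\,\delta_{S^*}(u,x),\qquad \mathcal E=\sum_u\mu_ue_u,\qquad U=\sum_{uv}w^H_{uv}(1-\eta_{uv})\,\delta_{S^*}(u,v).$$

Thus $\sigma_u\langle A_u,\sigma\rangle=1-2e_u$ and $\mathrm{loss}(\delta_{S^*})=U+\mathcal E$. For the scheme of Theorem 3.3,

$$\mathrm{cut}(S^*)\le\Lambda_K/16\quad\Longrightarrow\quad U+\mathcal E\le h/16.\tag{6}$$

Let $\mu^*_u=\sum_vw^H_{uv}\eta_{uv}\delta_{S^*}(u,v)$. Then $\mu_u^*\le\mu_u$ and $\sum_u\mu^*_u=2(h-U)$.

Given an estimate $f\in[-1,1]^V$ of $\sigma$, put

$$b_u=\frac12\sum_vw^H_{uv}\eta_{uv}(f_u-f_v),\qquad b(T)=\sum_{u\in T}b_u .$$

Let $\mathrm{Improve}(f)$ be a set minimising $w_G(T)/b(T)$ subject to $b(T)>0$, if one exists. As in Andersen & Lang (2008), it can be computed by a search over $\lambda$, because minimising $w_G(T)-\lambda b(T)$ is a minimum cut problem.

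**Lemma 3.5.** *Suppose that, for one choice of sign,*

$$U+\frac12\sum_u\mu^*_u\,|{\pm f_u}-\sigma_u|\le\frac h2.\tag{7}$$

*Then $\mathrm{cut}(\mathrm{Improve}(f))\le2\,\mathrm{cut}(S^*)$.*

*Proof.* Since $b(V)=0$, negating $f$ only complements the minimisers, so we may take the plus sign. Edges inside $T$ cancel in $b(T)$, and therefore

$$b(T)=\frac12\sum_{u\in T,\,v\notin T}w^H_{uv}\eta_{uv}(f_u-f_v)\le w_H(T).$$

For $u\in S^*$ and $v\notin S^*$ we have $f_u-f_v=2-|f_u-\sigma_u|-|f_v-\sigma_v|$. Hence (7) gives $b(S^*)\ge h/2$. The minimiser $T$ satisfies $\mathrm{cut}(T)\le w_G(T)/b(T)\le2w_G(S^*)/h$. □

We obtain estimates satisfying (7) in two ways. The first uses noisy labels. Call a random vector $y$ a *label vector of strength $\vartheta$* if

$$\mathbb E\langle a,y-\sigma\rangle^2\le\|a\|_2^2/\vartheta\quad\text{for all }a\in\mathbb R^V.$$

**Lemma 3.6.** *Suppose that $U+\mathcal E\le h/16$, and let $y$ be a label vector of strength $\vartheta$, independent of the scheme. Then $f=\mathrm{sgn}(Ay)$ satisfies (7) with probability at least $1-32/(\vartheta K)$.*

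*Proof.* If $e_u\le1/4$ and $|\langle A_u,y-\sigma\rangle|<1/2$, then $f_u=\sigma_u$. So in all cases

$$\tfrac12|f_u-\sigma_u|\le4e_u+4\langle A_u,y-\sigma\rangle^2.$$

The left side of (7) is therefore at most $h/4+X$, where $X=4\sum_u\mu^*_u\langle A_u,y-\sigma\rangle^2$. We have $\mathbb EX\le8h/(\vartheta K)$, and Markov's inequality finishes the proof. □

The second way covers balanced $S^*$, where $Q$ alone may supply no labels. We compress $B$ through the committees on both sides. This preserves the signal and shrinks the noise by a factor of $\sqrt K$. The proof is in Appendix A.

**Lemma 3.7.** *Let $A$ be any $K$-spread matrix and $\mu$ any non-negative vector, both independent of $Q$. Put $M=\mathrm{diag}(\mu)A$, $N=\|M^\top ZM\|_{\infty\to1}$ and $L_0=\|\mu\|_1-2\mathcal E$, where $\mathcal E=\sum_u\mu_ue_u$.*

1. *We have $\mathbb EN\le21\,n\|\mu\|_2^2/\sqrt{\theta K}$.*
2. *From $B,A,\mu$ one can compute in randomised polynomial time a vector $f\in[-1,1]^V$ such that, if $L_0>0$ and $N\le L_0^2/6$, then for one choice of sign*
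$$\sum_u\mu_u|{\pm f_u}-\sigma_u|\le2\mathcal E+8N/L_0 .$$

### 3.4. The Algorithm

---

**Algorithm 1** Clustering with Weak Constraints

**Input:** $G$, $H$ and the constraint matrix $B$

1. Compute an $O(\sqrt{\log n})$-approximate cut by the algorithm of Chang et al. (2024).
2. **For** each power of two $K$ with $2\le K\le n$:
   - Compute $T_K$ and the voting scheme of Theorem 3.3.
   - Compute $\mathrm{Improve}(\mathrm{sgn}(AB\mathbf 1))$.
   - Compute $\mathrm{Improve}(f)$ for the vector $f$ of Lemma 3.7.

**Return:** the set of least ratio among those computed.

---

*Proof of Theorem 3.1.* Let $K\ge2$ be the least power of two with $K\ge C/(\theta\rho^4)$, where $C$ is a large absolute constant.

**Step 1.** If $K>n$, the cut from line 1 suffices. If $\mathrm{cut}(S^*)>\Lambda_K/16$, then $T_K$ suffices by (4). By (6) we may therefore assume $U+\mathcal E\le h/16$. By Lemma 3.5, it remains to show that one of the two estimates satisfies (7) with probability $0.99$.

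**Step 2.** Suppose that $|\langle\sigma,\mathbf 1\rangle|=\rho n$. By (2), the vector

$$y=\frac{B\mathbf 1}{\langle\sigma,\mathbf 1\rangle}=\sigma+\frac{Z\mathbf 1}{\langle\sigma,\mathbf 1\rangle}$$

is a label vector of strength $\theta\rho^2/4$. Since $\mathrm{sgn}(AB\mathbf 1)=\pm\,\mathrm{sgn}(Ay)$, Lemma 3.6 applies.

**Step 3.** Suppose instead that $h=\rho nD$. Since $\mu_u\le\deg_H(u)$, Lemma 3.7 gives

$$\mathbb EN\le\frac{21n^2D^2}{\sqrt{\theta K}}\le\frac{21h^2}{\sqrt C}.$$

Thus $N\le h^2/32$ with probability $0.99$. Moreover $L_0\ge2(h-U)-2\mathcal E\ge h$. For the vector $f$ of Lemma 3.7, the left side of (7) is then at most $U+\mathcal E+4N/h\le h/16+h/8$. □

When labels are available, no assumption on $\rho$ is needed.

**Corollary 3.8.** *Given $G$, $H$ and a non-zero multiple of a label vector $y$ of strength $\vartheta$, one can find in randomised polynomial time, with probability at least $0.95$, a set of ratio $O(\sqrt{\log(2+1/\vartheta)})\cdot\mathrm{cut}(S^*)$.*

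*Proof.* Run Algorithm 1 with the single estimate $\pm\,\mathrm{sgn}(Ay)$. Apply Step 1 above and Lemma 3.6 to the least power of two $K\ge\max\{2,3200/\vartheta\}$. □

For example, pairwise independent labels that are each correct with probability exactly $(1+\epsilon)/2$ have strength $\epsilon^2$ after division by $\epsilon$.

## 4. Thresholds in the Stochastic Block Model

### 4.1. Unrestricted $H$

Theorem 3.1 weakens when $S^*$ is almost perfectly balanced and cuts little of $H$. We now determine when this can be avoided. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Let $np$ and $nq$ be fixed constants.*

1. *If $\theta>1$, there are a constant $C_\theta$ and a randomised polynomial-time algorithm that, for all $G,H,S^*$, returns with probability at least $0.9$ a set of ratio at most $C_\theta\,\mathrm{cut}(S^*)$. The exponent of the running time depends on $\theta$.*
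2. *Let $\theta<1$. Suppose that a polynomial-time algorithm returns, for all $G,H,S^*$ and with probability at least $0.9$, a set of ratio at most $\alpha(n)\,\mathrm{cut}(S^*)$. Then $\Phi^G_H$ on $m$ vertices has a randomised polynomial-time $\alpha(m^3)$-approximation that uses no constraint graph.*

*Remark* 4.2. Given the hardness result of OpenAI (2026), part 2 rules out a constant factor for unrestricted $H$ below the threshold, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The instances in its proof have $\rho\ge1/n$ with high probability. So for fixed $\theta<1$, a factor $o(\sqrt{\log(1/\rho)})$ as $\rho\to0$ would improve on Chang et al. (2024).

### 4.2. Recovering the Hidden Clusters

Clustering experiments usually measure agreement with the ground truth. For $\hat\sigma\in\{\pm1\}^V$, let $\mathrm{err}(\hat\sigma)$ be the fraction of vertices on which $\hat\sigma$ differs from $\sigma$ or from $-\sigma$, whichever is smaller. The graph $H$ plays no role here.

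Let $s_K(W)$ be the largest fraction of vertices that can be placed in components of size at most $K$ by deleting edges of $G$ of total weight at most $W$.

**Theorem 4.3.** *Let $G$ be any weighted graph, let $W>0$, and let $2\le K\le n/2$ be an integer.*

1. *Given $K$ and $W$, a randomised polynomial-time algorithm achieves, for every $S^*$ with $w_G(S^*)\le W$,*
$$\mathbb E\,\mathrm{err}(\hat\sigma)\le6\,s_K\big((3+2\ln 2K)\,W\big)+O\Big(\frac Kn+\frac1{\sqrt{\theta K}}\Big).$$
2. *For every estimator, regardless of running time, there is an $S^*$ with $w_G(S^*)\le W$ for which*
$$\mathbb E\,\mathrm{err}(\hat\sigma)\ge\tfrac1{16}\,e^{-8\theta K}s_K(W).$$

Thus recovery fails if much of $G$ can be cut cheaply into pieces of size $1/\theta$. It succeeds efficiently if little of $G$ can be cut into somewhat larger pieces, of size $o(n)$, with a logarithmically larger budget.

## 5. Conclusion

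Random constraints that are too weak to reveal a partition can still reduce the approximation factor for sparsest cut to a constant. This holds for every $G$ when $H$ is a regular expander. For unrestricted $H$ it holds above the Kesten–Stigum threshold, and below the threshold it is as hard as the problem without constraints.

We have not proved that the factor $\sqrt{\log(1/\theta)}$ is optimal for small constant $\theta$, and Theorem 4.1 leaves $\theta=1$ open. Our algorithms solve linear and semidefinite programs, and we have not tested them experimentally.

## A. Omitted Details from Section 3

*Proof of Lemma 3.4.* We combine the sets of Theorem 2.1 by a truncated form of measured descent (Krauthgamer et al., 2005). Write $K=2^k$. For $0\le t\le k$, let $R_t(x)$ be the least $r\ge0$ with $|\mathcal B(x,r)|\ge2^t$. Each $R_t$ is 1-Lipschitz, and $R_k=R_d$.

**Step 1: the map.** Put $\beta'=\min\{\beta,1\}$ and $\Theta=4\max\{1,\kappa\beta\}$. For each $\tau=2^j$ with $j\in\mathbb Z$, define

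$$\psi_\tau(r)=\max\big\{0,\ \min\{r-\beta'\tau/2,\ 5\Theta\tau-r\}\big\},\qquad f_{t,\tau}(x)=\min\big\{d(x,\mathcal Z_\tau),\ \psi_\tau(R_t(x))\big\}.$$

Let $F_0(x)=(f_{t,\tau}(x))_{t,\tau}$, viewed in the direct sum of the $L_2$ spaces of the random sets. Each $f_{t,\tau}$ is 1-Lipschitz. For fixed $x$ and $t$, only $O(1)$ values of $\tau$ have $\psi_\tau(R_t(x))\ne0$. Hence $F_0$ is $O(\sqrt k)$-Lipschitz.

Fix $u,v$ with $s:=\min\{d(u,v),\max\{R_k(u),R_k(v)\}\}>0$. It suffices to show $\|F_0(u)-F_0(v)\|=\Omega(s)$, since we can then rescale $F_0$.

**Step 2: one useful index.** We claim that $R_t(y)\in[s/3,2s]$ for some $y\in\{u,v\}$ and some $t\le k$.

If $\max\{R_k(u),R_k(v)\}\le2d(u,v)$, take $t=k$ and the point attaining the maximum. Otherwise $s=d(u,v)$, and both $R_k(u)$ and $R_k(v)$ exceed $s$. The balls $\mathcal B(u,s/3)$ and $\mathcal B(v,s/3)$ are disjoint. Let $y$ be the centre of the smaller one, and let $m<K$ be its size. Then $|\mathcal B(y,4s/3)|\ge2m$. The index $t$ with $m<2^t\le2m$ satisfies $t\le k$ and $R_t(y)\in(s/3,4s/3]$.

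**Step 3: many useful indices.** Choose $\tau=2^j\in(s/(2\Theta),s/\Theta]$, and put

$$n_1=|\mathcal B(y,\beta\tau)|,\qquad n_2=|\mathcal B(y,\kappa\beta\tau)|,\qquad g=1+\ln(n_2/n_1).$$

Since $\kappa\beta\tau\le s/4<R_k(y)$, we have $n_2<K$. Call $t\le k$ *useful* if $R_t(y)\in[\beta'\tau,4\Theta\tau]$. The index from Step 2 is useful. So is every $t$ with $n_1<2^t\le n_2$, because then $R_t(y)\in(\beta\tau,\kappa\beta\tau]$. The number of useful indices is therefore at least $\max\{1,\lfloor\log_2(n_2/n_1)\rfloor\}\ge g/3$.

**Step 4: the lower bound.** Let $x$ be the other point of $\{u,v\}$, so that $d(x,y)\ge\tau$. For useful $t$ we have $\psi_\tau(R_t(y))\ge\beta'\tau/2$. On the event of Theorem 2.1, it follows that $f_{t,\tau}(x)=0$ and $f_{t,\tau}(y)\ge\beta'\tau/(2\sqrt g)$. Consequently

$$\|F_0(u)-F_0(v)\|^2\ge\frac g3\cdot c_0\cdot\frac{(\beta'\tau)^2}{4g}=\Omega(s^2).\qquad\square$$

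*Proof of Lemma 3.7.* The use of the $\infty\to1$ norm for sparse block models follows Guédon & Vershynin (2016).

**Step 1: symmetrisation.** Let $Z'_{uv}=\mu_u\mu_vZ_{uv}$ and $\mathcal F=A[-1,1]^V\subseteq[-1,1]^V$. Then $N=\max_{f,g\in\mathcal F}f^\top Z'g$. Split $Z'$ into its upper and lower triangles and apply Gaussian symmetrisation to each. With independent standard Gaussians $\gamma_{uv}$, this gives

$$\mathbb EN\le2\sqrt{2\pi}\;\mathbb E\max_{f,g\in\mathcal F}\sum_{u<v}\gamma_{uv}Z'_{uv}f_ug_v .$$

**Step 2: comparison.** Condition on $Z$, and let $\omega_u$ be the Euclidean norm of row $u$ of $Z'$. For $f,g,f',g'\in\mathcal F$,

$$\sum_{u<v}(Z'_{uv})^2(f_ug_v-f'_ug'_v)^2\le2\sum_u\omega_u^2(f_u-f'_u)^2+2\sum_v\omega_v^2(g_v-g'_v)^2 .$$

By the Sudakov–Fernique inequality, the conditional expectation of the maximum is at most

$$2\sqrt2\;\mathbb E\max_{f\in\mathcal F}\sum_u\gamma_u\omega_uf_u=2\sqrt2\;\mathbb E\Big\|\sum_u\gamma_u\omega_uA_u\Big\|_1\le2\sqrt{2n}\Big(\sum_u\omega_u^2\|A_u\|_2^2\Big)^{1/2}\le2\sqrt{\frac{2n}K}\,\|Z'\|_F .$$

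By (1), $\mathbb E\|Z'\|_F\le\sqrt{2n/\theta}\,\|\mu\|_2^2$. Part 1 follows because $8\sqrt{2\pi}<21$.

**Step 3: the estimate.** Put $\phi=M^\top\sigma$ and $\Gamma=M^\top BM=\phi\phi^\top+M^\top ZM$. Apply Theorem 2.2 to $\Gamma$ to obtain $x_0$ and $z$. Set $x=\mathrm{sgn}(\Gamma z)$ and $f=Ax$.

Let $L=\|\phi\|_1$. Then $L\ge\langle\phi,\sigma\rangle=\sum_u\mu_u(1-2e_u)=L_0$. Write $t=\langle\phi,z\rangle$. Since $\|\Gamma\|_{\infty\to1}\ge L^2-N$ and $N\le L^2/6$,

$$L|t|\ge x_0^\top\Gamma z-N\ge\frac{L^2-N}2-N\ge\frac{L^2}4 .$$

Since $\|\Gamma z-t\phi\|_1\le N$, we also have $t\langle\phi,x\rangle\ge\|\Gamma z\|_1-N\ge|t|L-2N$. Taking $\pm$ to be the sign of $t$ gives $\pm\langle\phi,x\rangle\ge L-8N/L$. Therefore

$$\sum_u\mu_u|{\pm f_u}-\sigma_u|=\|\mu\|_1\mp\langle\phi,x\rangle\le\|\mu\|_1-L+\frac{8N}L\le2\mathcal E+\frac{8N}{L_0}.\qquad\square$$

## B. Omitted Details from Section 4

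*Proof of Theorem 4.1, part 1.* We build a label vector of constant strength. We use self-avoiding walks and colour coding (Alon et al., 1995), as in Hopkins & Steurer (2017). We give the calculation because our $\sigma$ is adversarial.

Choose $\varepsilon>0$ and $\theta_1$ with $1<\theta_1<\theta(1-\varepsilon)/(1+\varepsilon)$. We also run Algorithm 1, so we may assume $|\langle\sigma,\mathbf 1\rangle|<\varepsilon n$. Bounded $n$ is handled by exhaustive search. Implicit constants below depend on $\theta$.

**Step 1: splitting the sample.** Reserve each pair independently with probability $\varepsilon$. Let $\xi$ be the indicator matrix of the reserved pairs, with zero diagonal. Put

$$B'_{uv}=\frac{(1-\xi_{uv})B_{uv}}{1-\varepsilon},\qquad B''_{uv}=\frac{\xi_{uv}B_{uv}}{\varepsilon}.$$

For $u\neq v$, the variables $X_{uv}=\sigma_u\sigma_vB'_{uv}$ have mean $1$ and are independent across pairs. Let $\ell=\lceil2\log_{\theta_1}n\rceil$ and $n_0=n-\ell$. Each side of $S^*$ has at most $(1+\varepsilon)n/2$ vertices. By (1), for large $n$ and every $u$,

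$$\sum_{v\ne u}\mathrm{Var}\,X_{uv}\le\frac{n+(1+\varepsilon)n^2/\theta}{1-\varepsilon}\le\frac{n_0^2}{\theta_1}.\tag{8}$$

**Step 2: second moments.** Let $\Pi$ be a uniformly random path on $\ell+1$ distinct vertices of the complete graph. For $u\ne v$, let $P_{uv}$ be the mean of $\prod_{e\in\Pi}B'_e$ over paths from $u$ to $v$, and put $P_{uu}=0$. Let $Y_{uv}=\sigma_u\sigma_vP_{uv}$, and let $\bar Y$ be the average of $Y_{uv}$ over $u\ne v$.

Each $Y\in\{Y_{uv},\bar Y\}$ is the mean of $\prod_{e\in\Pi}X_e$, with the ends of $\Pi$ fixed or free respectively. So $\mathbb EY=1$. Expanding in the orthogonal products $\prod_{e\in J}(X_e-1)$ gives

$$\mathbb EY^2=\sum_J\mathbb P[J\subseteq\Pi]^2\prod_{e\in J}\mathrm{Var}\,X_e .$$

Every contributing edge set $J$ is a union of vertex-disjoint paths, which we call segments. Any $i$ given free positions of $\Pi$ hold $i$ given vertices with probability at most $n_0^{-i}$. By a union bound over placements, the sum is bounded by products of the following contributions.

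- A segment with $j$ edges and no fixed end has at most $2\ell$ placements and occupies $j+1$ free positions. By (8), such a segment contributes at most $\sum_{j\ge1}4\ell^2n_0^{-2j-2}\cdot n(n_0^2/\theta_1)^j=O(\ell^2/n)$.
- A possibly empty segment at one fixed end has one placement and occupies $j$ free positions. It contributes at most $\sum_{j\ge0}\theta_1^{-j}$.
- A segment containing both fixed ends is the whole path. It contributes at most $n_0^2\theta_1^{-\ell}\le1$.

Summing over the number of segments of the first kind, we obtain $\mathbb E\bar Y^2=1+o(1)$ and $\mathbb EP_{uv}^2=O(1)$.

**Step 3: computing $P$.** Colour $V$ at random with $\ell+1$ colours. A path has distinct colours with probability $\chi=(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$. Keep only such paths in the sum defining $P_{uv}$, and divide by $\chi$. The result is an unbiased estimate of $P_{uv}$, and dynamic programming computes it in time $2^{O(\ell)}n^{O(1)}$.

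Its second moment is at most $\chi^{-2}\,\mathbb EP_{uv}^2$, because every pair of paths makes a non-negative contribution to $\mathbb EP_{uv}^2$. Averaging $\lceil n\chi^{-2}\rceil$ colourings gives, in polynomial time, a matrix $\hat P$ with $\mathbb E(\hat P_{uv}-P_{uv})^2=O(1/n)$.

By the inequalities of Chebyshev and Markov, with probability $0.99-o(1)$ we have $\sigma^\top\hat P\sigma\ge n^2/2$ and $\|\hat P\|_F=O(n)$. By Cauchy–Schwarz, some non-zero row $z$ of $\hat P$ then satisfies $|\langle\sigma,z\rangle|=\Omega(\sqrt n\,\|z\|_2)$.

**Step 4: labels.** Writing $\circ$ for the entrywise product,

$$B''-\sigma\sigma^\top=\sigma\sigma^\top\circ(\xi/\varepsilon-\mathbf 1\mathbf 1^\top)+(\xi\circ Z)/\varepsilon .$$

The first term has diagonal $-1$ and bounded, independent, centred entries above it. Its operator norm is thus $O(\sqrt n)$ with probability $1-o(1)$.

Condition on $\xi$, $B'$ and the colourings, which fixes $z$. The reserved entries of $Z$ keep their distribution, so (2) applies to $\xi\circ Z$. Hence $y=B''z/\langle\sigma,z\rangle$ satisfies

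$$\mathbb E\langle a,y-\sigma\rangle^2\le\frac{O(n)\,\|a\|_2^2\|z\|_2^2}{\langle\sigma,z\rangle^2}=O(\|a\|_2^2).$$

We apply Corollary 3.8 to $B''z$ for every row $z$ of $\hat P$ and return the best set. The total failure probability is at most $0.06+o(1)$. □

*Proof of Theorem 4.1, part 2.* Take an instance on a set $V_0$ of $m$ vertices. Add vertices that are isolated in both graphs until $n=m^3$. For $\tau\in\{\pm1\}^{V_0}$, let $\mathbb P_\tau$ be the law of $Q$ when $\sigma$ equals $\tau$ on $V_0$ and is uniformly random elsewhere. We show that these laws are almost identical, using the second-moment method of Mossel et al. (2015).

Put $\bar p=(p+q)/2$, and let $L_\tau$ be the density of $\mathbb P_\tau$ with respect to the Erdős–Rényi law $\mathbb P_0$ with parameter $\bar p$. Let $t=\theta/(n(1-\bar p))$. Computing one pair at a time gives

$$\mathbb E_0[L_\tau L_{\tau'}]=\mathbb E_\zeta\prod_{u<v}(1+t\zeta_u\zeta_v)=c_n\,\mathbb E_\zeta\exp\Big(\frac{\operatorname{artanh}t}2\Big(\sum_u\zeta_u\Big)^2\Big).$$

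Here $\zeta_u=\tau_u\tau'_u$ on $V_0$, the other $\zeta_u$ are independent uniform signs, and $c_n\le1$ does not depend on $\tau,\tau'$.

Since $m=o(\sqrt n)$, the variable $n^{-1/2}\sum_u\zeta_u$ converges to a standard Gaussian. Since $n\operatorname{artanh}t\to\theta<1$, Hoeffding's inequality gives uniform integrability. The last expectation therefore tends to $(1-\theta)^{-1/2}$, uniformly in $\tau$ and $\tau'$. It follows that $\mathbb E_0(L_\tau-L_{\tau'})^2\to0$, so the total variation distance between $\mathbb P_\tau$ and $\mathbb P_{\tau'}$ tends to zero.

Let $\tau$ encode an optimal cut. Every extension of $\tau$ has ratio $\Phi_H^G$, so under $\mathbb P_\tau$ the assumed algorithm finds an $\alpha(n)$-approximation with probability $0.9$. We instead sample $Q$ from $\mathbb P_{\mathbf 1}$, which requires no knowledge of $\tau$. The success probability is still $0.9-o(1)$, and restricting the output to $V_0$ preserves its ratio. □

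*Proof of Theorem 4.3, part 1.* Let $d$ range over metrics with values in $[0,1]$ and $\langle G,d\rangle\le W$. By linear programming, compute a $K$-spread matrix $A$ attaining

$$\nu=\min_A\max_d\sum_{u,x}A_{ux}d(u,x)=\max_d\sum_ur_d(u).$$

The metric $\delta_{S^*}$ is feasible, so $\sum_ue_u\le\nu$. Put $W'=(3+2\ln2K)W$.

**Step 1: a random partition.** Take an optimal $d$. We adapt the partition of Calinescu et al. (2005). Draw $t$ uniformly from $[0,1]$, and let $V_t=\{u:R_d(u)>t\}$, so that $\mathbb E|V_t|\ge\nu$. Order $V$ at random, and assign each $u\in V_t$ to the first vertex within distance $t/2$ of it. The resulting cluster of $u$ lies in $\mathcal B(u,t)$, so it has fewer than $K$ vertices.

An edge $uv$ leaves $V_t$ with probability at most $d(u,v)$. Now list the vertices as $x_1,x_2,\dots$ by distance from $\{u,v\}$. Suppose that $u,v\in V_t$ lie in different clusters. Let $x_i$ be the first vertex in the random order that is within $t/2$ of either. Then:

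- $i\le2K$, since $x_1,\dots,x_i$ lie in $\mathcal B(u,t/2)\cup\mathcal B(v,t/2)$;
- $t/2$ lies between $d(x_i,u)$ and $d(x_i,v)$;
- $x_i$ precedes $x_1,\dots,x_{i-1}$ in the random order.

This has probability at most $\sum_{i\le2K}2d(u,v)/i$. So the total weight $X$ of the edges that leave a cluster satisfies $\mathbb EX\le W'$.

**Step 2: meeting the budget.** Fix an outcome. The boundary weights of the clusters sum to at most $2X$. Sort the clusters by increasing boundary weight per vertex, and take the longest prefix whose boundary weights sum to at most $W'$. This prefix contains at most $n\,s_K(W')$ vertices. If a cluster remains, the prefix together with the next cluster contains at least $W'|V_t|/(2X)$ vertices. In either case,

$$|V_t|\le(1+2X/W')\big(n\,s_K(W')+K\big).$$

Taking expectations gives $\nu\le3\big(n\,s_K(W')+K\big)$.

**Step 3: decoding.** Apply Lemma 3.7 with $\mu=\mathbf 1$, and round $f$ to a nearest sign vector $\hat\sigma$. If $\nu\le n/4$ and $N\le n^2/24$, then $L_0\ge n/2$ and

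$$\mathrm{err}(\hat\sigma)\le2\nu/n+16N/n^2 .$$

Otherwise this bound is trivial, because $\mathrm{err}\le1/2$. Finally, $\mathbb EN\le21n^2/\sqrt{\theta K}$. □

*Proof of Theorem 4.3, part 2.* Fix a deletion attaining $s_K(W)$. Give independent uniform signs to the components of size at most $K$, and the sign $+1$ to all other vertices. Every resulting $S^*$ has $w_G(S^*)\le W$.

Flipping one small component changes the law of at most $Kn$ pairs in $Q$. For each such pair, the Hellinger affinity between the two laws is

$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\ge1-\frac{(p-q)^2}{p+q}=1-\frac{2\theta}n\ge e^{-4\theta/n},$$

where we used $p,q\le1/2$. The two laws of $Q$ thus have affinity at least $e^{-4\theta K}$. By Le Cam's inequality, every test between them has average error at least $\frac14e^{-8\theta K}$.

Let $u$ lie in a small component and let $v$ lie outside that component. Conditioning on all the other signs shows that $\hat\sigma_u\hat\sigma_v\ne\sigma_u\sigma_v$ with probability at least $\frac14e^{-8\theta K}$. There are at least $n^2s_K(W)/2$ such ordered pairs. On the other hand, at most $2n^2\,\mathrm{err}(\hat\sigma)$ ordered pairs have $\hat\sigma_u\hat\sigma_v\ne\sigma_u\sigma_v$. The stated bound therefore holds on average over $S^*$, and hence for some $S^*$. □
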